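# Worst-Case Waveforms for Parametric Resonance in Networked Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillator network with a modulated edge has many Arnold tongues, and a sinusoid typically excites only one. We ask how much faster the network can grow under a signal of the same peak amplitude that excites many tongues at once. For a fixed undamped network in the limit of small amplitude, we measure the gain against the growth rate predicted by the widest tongue. The best sinusoid has gain between $1/\sqrt3$ and $1$. For almost all edge weights the best signal is a square wave, with gain $4/\pi$. Over networks in which the forcing reaches at most $n$ natural frequencies, the supremum of the gain is less than $2$ and equals $2-(\pi^4+o(1))/(4\log^2 n)$. At finite amplitude, no network-independent comparison with sinusoids exists. For every $K$ we construct a damped network that is stable under all sinusoidal modulations of one edge up to a given amplitude, yet is destabilized by a periodic modulation $K$ times weaker.

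## I. Introduction and Problem Formulation

The effect of parametric excitation depends on its waveform as well as its frequency. A familiar example is the swing, which is pumped fastest by standing and squatting abruptly [1]. For the oscillator
$$\ddot x+\big(\Omega^2+\epsilon f(t)\big)x=0,\qquad |f|\le1,$$
the best sinusoid produces growth at rate $\epsilon/(4\Omega)$ to first order in $\epsilon$. The best signal is a square wave, with rate $\epsilon/(\pi\Omega)$. Testing a single oscillator with sinusoids thus misses the worst case by the factor $4/\pi$.

This work is motivated by the network model of Chikmagalur and Bamieh [2],
$$\ddot\phi+\big(L+\epsilon f(t)P\big)\phi=0,\tag{1}$$
where $L$ is a graph Laplacian and $P$ is the Laplacian of a forced subnetwork. (The case $P=L$ also appears in [3].) For sinusoidal $f$, they locate the first-order tongues at sums of two natural frequencies and compute their widths. The widest tongue serves as their measure of the network's susceptibility.

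Forcing a single edge typically creates quadratically many tongues. These tongues share modes, and a bounded signal can have harmonics in many of them at once. This raises three questions.

- Can the tongues cooperate, so that the worst signal does better than the factor $4/\pi$?
- If so, how large can the gain be, and how does it depend on the number of modes?
- Does stability under all sinusoids guarantee stability under all signals of comparable amplitude?

Simultaneous resonances under a prescribed excitation are classical [4], [5]. They also occur in vibrating cavities, where an equidistant spectrum or a $3{:}1$ frequency ratio slows the growth of the photon number [6], [7]. For arbitrary signals, the standard tool is the small-gain theorem or circle criterion [8], whose conservatism is discussed in [9]. In our normalization it bounds the gain by $2$, without saying whether any network comes close. We are not aware of earlier results that determine the worst case over both signals and networks.

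Section II treats sinusoids and generic networks. Section III finds the largest gain, including the constant in its second-order term. Section IV answers the third question in the negative, and Section V lists open problems. Technical proofs are in the Appendix. We first fix notation.

### A. Tongues and Growth Rates

The graph is connected and has positive weights. We write $P=\sum_e b_eb_e^T\neq0$, where $b_e$ is a positive multiple of the incidence vector of the forced edge $e$. The mean of $\phi$ decouples, so we always work on $\mathbb 1^\perp$.

Let $\Pi_l$ be the orthogonal projection onto the eigenspace of $L$ with eigenvalue $\Omega_l^2$. The frequency $\Omega_l>0$ is *active* if $P\Pi_l\ne0$. Inactive eigenspaces decouple and are ignored. The tongue widths of [2] are
$$a_{lm}=\frac{\|\Pi_lP\Pi_m\|}{2\sqrt{\Omega_l\Omega_m}}.$$
Since $P\succeq0$, we have $a_{lm}^2\le a_{ll}a_{mm}$. The largest width $a_*$ therefore equals some $a_{ll}$, and we let $\Omega_*$ be a corresponding frequency.

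A *signal* is a measurable real function with $|f|\le1$. Let $\gamma(\epsilon,f)$ be the largest Lyapunov exponent of (1), and put
$$\gamma_{\rm all}(\epsilon)=\sup_f\gamma(\epsilon,f),\qquad \gamma_{\sin}(\epsilon)=\sup_{\omega>0}\gamma(\epsilon,\cos\omega t),\qquad \gamma_*(\epsilon)=\frac{\epsilon a_*}{2}.$$
The reference rate $\gamma_*$ is the first-order growth rate at the center of the widest tongue, treated in isolation. The *gain* of the network is
$$\kappa(L,P)=\limsup_{\epsilon\downarrow0}\frac{\gamma_{\rm all}(\epsilon)}{\gamma_*(\epsilon)}.$$

### B. Two Averaging Lemmas

Write $\langle g\rangle$ for the time average of an almost periodic function $g$. Both lemmas below are proved in Appendix A.

**Lemma 1.** *Suppose that*
$$\big\langle|\operatorname{Im}Z^2|\big\rangle\le\beta\,\big\langle|Z|^2\big\rangle\tag{2}$$
*for every sum $Z(t)=\sum_lz_le^{i\Omega_lt}$ over the active frequencies. Then $\gamma_{\rm all}\le(2\beta+o(1))\gamma_*$ as $\epsilon\to0$, even if each forced edge is given its own signal. For every network, $\gamma_{\sin}\le(1+o(1))\gamma_*$.*

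The trivial choice $\beta=1$ recovers the small-gain bound.

For lower bounds, let $Q=L^{-1/4}PL^{-1/4}$. For odd $k,m\geq1$, let $Q_{km}$ be the block of $Q$ between the active eigenspaces with frequencies $k\Omega_*$ and $m\Omega_*$. These spaces may be trivial. Note that $\|Q_{km}\|\le\|Q_{11}\|=2a_*$.

**Lemma 2.** *Let $f_0=\sum_r\hat f_re^{2ir\Omega_*t}$ be a periodic signal and let $\xi\in\mathbb R$. On the sum of the complexified eigenspaces above, define the real-linear map*
$$(\mathcal Az)_k=-i\xi kz_k+\frac i2\sum_mQ_{km}\Big(\hat f_{(k-m)/2}\,z_m+\hat f_{(k+m)/2}\,\bar z_m\Big).$$
*If $\lambda$ is an eigenvalue of $\mathcal A$, then the signal $f(t)=f_0((1+\epsilon\xi/\Omega_*)t)$ has $\gamma(\epsilon,f)\ge\epsilon\operatorname{Re}\lambda+o(\epsilon)$.*

The square wave $f_0=\operatorname{sgn}\sin2\Omega_*t$ has $\hat f_r=2/(i\pi r)$ for odd $r$ and $\hat f_r=0$ for even $r$. If $\xi=0$ and every index that occurs satisfies $k\equiv1\pmod4$, this gives
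$$(\mathcal Az)_k=\frac2\pi\sum_m\frac{Q_{km}\bar z_m}{k+m}.\tag{3}$$

## II. Sinusoids and Generic Networks

We begin with the simpler cases. The first part of the following theorem justifies the reference rate $\gamma_*$, with no nonresonance assumption.

**Theorem 1.** *Fix $L$ and $P$, and let $\epsilon\to0$.*

*(a) We have $(3^{-1/2}-o(1))\gamma_*\le\gamma_{\sin}\le(1+o(1))\gamma_*$. If $3\Omega_*$ is not active, then $\gamma_{\sin}\sim\gamma_*$.*

*(b) If the active frequencies are rationally independent, then $\gamma_{\rm all}\sim\frac4\pi\gamma_*$, and the square wave of frequency $2\Omega_*$ attains this rate. On any connected graph, the hypothesis holds for almost all edge weights.*

*Proof.* (a) The upper bound is in Lemma 1. For the lower bound, apply Lemma 2 with $f_0=\cos2\Omega_*t$ and $\xi=\theta a_*/2$. Then
$$\tfrac{2}{a_*}\mathcal Az=-iJz+iB\bar z,\qquad J=\theta\operatorname{diag}(k)-T.$$
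Here $B\succeq0$ has the single block $Q_{11}/(2a_*)$, and $T$ has the blocks $Q_{k,k\pm2}/(2a_*)$. Choose a real unit vector $v$ with $Bv=v$. If $3\Omega_*$ is not active and $\theta=0$, then $(1+i)v$ is an eigenvector with eigenvalue $1$. This proves the second claim.

In general, for real $x$,
$$x^TTx\le2\sum_k|x_k||x_{k+2}|\le\tfrac23|x_1|^2+2|x_3|^2+\tfrac52\sum_{k\ge5}|x_k|^2.$$
We used $2st\le\frac23s^2+\frac32t^2$ for the first term and $2st\le\frac12s^2+2t^2$ for the others. Hence $J\succ0$ for $\frac23<\theta<1$.

On real and imaginary parts, $\frac2{a_*}\mathcal A$ acts as $(x,y)\mapsto((J+B)y,(B-J)x)$. Its eigenvalues are the square roots, with both signs, of those of $(J+B)(B-J)$. The largest of the latter is at least
$$\frac{v^T(B-J)v}{v^T(J+B)^{-1}v}\ge1-\theta,$$
because $J+B\succeq vv^T$. Now let $\theta\downarrow\frac23$.

(b) By Weyl's equidistribution theorem, the averages in (2) are averages over independent uniform phases. They are therefore unchanged by $Z\mapsto e^{i\alpha}Z$. Averaging over $\alpha$ gives (2) with $\beta=2/\pi$. For the lower bound, only $k=1$ occurs in (3), so $\mathcal A$ has the eigenvalue $2a_*/\pi$.

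It remains to prove the last claim. Let $\lambda_1,\dots,\lambda_{N-1}$ be the nonzero eigenvalues of an $N$-node Laplacian, and fix a nonzero integer vector $(k_l)$. Take the product of $\sum_l\pm k_l\sqrt{\lambda_{\sigma(l)}}$ over all signs and permutations $\sigma$. This is a symmetric polynomial in the $\lambda_l$, hence a polynomial in the weights.

Give a spanning tree the weights $s,s^2,\dots,s^{N-1}$ and the other edges weight zero. The tree's incidence vectors are independent, so the min-max principle gives $\lambda_l\asymp s^l$. The polynomial is thus nonzero for large $s$, and its zero set has measure zero. There are countably many vectors $(k_l)$. ∎

As an example, force one edge of the unit-weight ring with $N$ nodes, where $N$ is an odd prime. The frequencies are $\Omega_l=2\sin(\pi l/N)$ for $1\le l\le(N-1)/2$. They are rationally independent because the nontrivial $N$th roots of unity are. Since $a_{ll}=\Omega_l/N$,
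$$\gamma_{\rm all}(\epsilon)=\frac{4\epsilon}{\pi N}\cos\frac{\pi}{2N}+o(\epsilon).$$

## III. Cooperation Between Tongues

Let $\kappa_n$ be the supremum of $\kappa(L,P)$ over all pairs with at most $n$ distinct active frequencies. We state the result before describing its ingredients.

**Theorem 2 (Largest gain).** *We have $\kappa_n<2$ for every $n$, and*
$$\kappa_n=2-\frac{\pi^4+o(1)}{4\log^2n}\qquad(n\to\infty).$$
*The upper bound also holds for independent signals on the forced edges. The lower bound is achieved by a square wave on a single edge, in networks for which $\gamma_{\sin}\sim\gamma_*$.*

The theorem has the following consequences.

- Tongues can cooperate, but together they yield less than twice the rate of the widest one.
- The small-gain constant $2$ cannot be lowered for the class of networks, although no finite network attains it.
- With Theorem 1(a), every fixed network satisfies $\limsup_{\epsilon\downarrow0}\gamma_{\rm all}/\gamma_{\sin}<2\sqrt3$.

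### A. The Upper Bound

Let $\beta_n$ be the least constant for which (2) holds for all exponential sums with at most $n$ positive frequencies.

**Lemma 3.** *As $n\to\infty$, $\ \beta_n\le1-(\pi^4+o(1))/(8\log^2n)$.*

This is a relative of Zygmund's $L\log L$ inequality for conjugate functions. The proof, in Appendix B, uses the method of subharmonic minorants [10], [11]. Since $\beta_n$ is nondecreasing, the lemma implies $\beta_n<1$ for every $n$. Lemma 1 gives $\kappa_n\le2\beta_n$, which proves the upper bounds in Theorem 2.

### B. Networks with a Prescribed Edge Response

For a single forced edge, $P=bb^T$, define the *edge response*
$$G(s)=b^T(s^2+L)^{-1}b=\sum_l\frac{|\Pi_lb|^2}{s^2+\Omega_l^2}.$$
The model (1) allows only unit masses and nonnegative weights. Even so, any response can be realized at the cost of one weak, fast mode. Appendix C derives this from Foster's partial fraction synthesis [12].

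**Lemma 4.** *Let $G_1(s)=\sum_{l=1}^q\alpha_l/(s^2+\Omega_l^2)$, with $\alpha_l>0$ and $0<\Omega_1<\dots<\Omega_q$. For every sufficiently large $\Lambda$, there are $\alpha\in[\sqrt\Lambda,2\sqrt\Lambda]$ and a connected network with one forced edge such that*
$$G(s)=G_1(s)+\frac{\alpha}{s^2+\Lambda^2}.$$
*If that edge has weight $w$ in $L$ and weight $p$ in $P$, then $p/w\to G_1(0)$ as $\Lambda\to\infty$.*

### C. The Lower Bound

Apply Lemma 4 to
$$G_1(s)=\sum_{l=0}^{n-2}\frac{4l+1}{s^2+(4l+1)^2},$$
with $\Lambda$ a large even integer. The network has $n$ active frequencies. All tongues among the first $n-1$ have the same width $a_*=\frac12$, and those involving $\Lambda$ are narrower. We take $\Omega_*=1$. Since $3$ is not active, $\gamma_{\sin}\sim\gamma_*$.

The square wave $\operatorname{sgn}\sin2t$ has harmonics $2,6,10,\dots$. These include every sum of two of the frequencies $1,5,9,\dots$, and none of their differences. In the unit vectors $\Pi_lb/|\Pi_lb|$ for these frequencies, all entries of $Q$ equal $1$. On their real span, (3) therefore becomes $\mathcal A=\frac{a_*}{\pi}H_{n-1}$, where
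$$H_n=\Big(\frac1{l+m+1/2}\Big)_{l,m=0}^{n-1}$$
is a generalized Hilbert matrix. Lemma 2 gives
$$\kappa_n\ge\tfrac2\pi\|H_{n-1}\|.$$
Already $\frac2\pi\|H_2\|\approx1.43$ exceeds $4/\pi\approx1.27$. The next estimate, proved in Appendix D, completes the proof of Theorem 2.

**Lemma 5.** *As $n\to\infty$, $\ \|H_n\|\ge\pi-(\pi^5+o(1))/(8\log^2n)$.*

Estimates of this type originate with de Bruijn and Wilf [13], who treated the classical Hilbert matrix. We include a proof because the shift $\frac12$ changes the constant.

## IV. Forcing at Finite Amplitude

In Theorems 1 and 2 the network is fixed before $\epsilon\to0$. One might expect sinusoids to remain within a constant factor of the worst case whenever the modulation is a small fraction of the edge weight. This is false.

**Theorem 3 (No uniform comparison).** *For every $K\ge1$ there are a connected network, a single forced edge of weight $w$ in $L$ and weight $1$ in $P$, and numbers $\delta>0$ and $0<\epsilon\le w/K^2$ with the following properties.*

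*(a) Some real-analytic periodic signal has $\gamma(\epsilon,f)\ge K\delta$, whereas $\gamma_{\sin}(\epsilon')\le\delta$ for all $0\le\epsilon'\le K\epsilon$.*

*(b) Add the damping term $4\delta\dot\phi$ to (1). The system is then exponentially stable on $\mathbb 1^\perp$ under every sinusoid of amplitude at most $K\epsilon$. It is exponentially unstable under some real-analytic periodic modulation of amplitude at most $\epsilon$.*

The construction uses the difference resonances, which are shown in [2] to be stable in isolation. A sinusoid that pumps modes at frequencies $k$ and $k'$ also couples them to $2k+k'$, $k+2k'$, and so on. We supply modes along every such ladder, so that the oscillation is carried away, as in the cavity of [6]. We leave gaps at frequencies $1$ and $7$, which a non-sinusoidal signal can exploit.

### A. The Network

Fix $K$ and let $X$ be large. Let $A=\{3,5,9,11,13,\dots\}$ be the set of positive odd integers other than $1$ and $7$. Put $\Psi(u)=\min\{1,\max\{0,u-1\}\}$. For $k\in A$ and $|x|\le\frac12$, define
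$$d(k+x)=|x|+ke^{-3X},\qquad \varrho(k+x)=\Psi\Big(-\frac{\log d(k+x)}X\Big).$$
Set $\varrho=0$ elsewhere on $[0,\infty)$, and extend $\varrho$ to an odd function.

The function $\varrho$ is Lipschitz. It consists of at most $2e^{2X}$ teeth, each symmetric about an integer, of height at most $1$ and half-width at most $e^{-X}$. Moreover,
$$|\varrho'(k+x)|\le\frac1{X|x|},\qquad\varrho(3)=\varrho(5)=1,\qquad\varrho(1)=\varrho(7)=0.$$
Consider
$$G_0(s)=\frac2\pi\int_0^\infty\frac{u\varrho(u)}{s^2+u^2}\,du=\frac1\pi\int_{\mathbb R}\frac{\varrho(u)}{u+is}\,du.$$
This Cauchy integral of a compactly supported Lipschitz function extends uniformly continuously to $\operatorname{Re}s\ge0$. We claim that, uniformly in $\nu\in\mathbb R$,
$$G_0(i\nu)+i\varrho(\nu)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\varrho(u)}{u-\nu}\,du=O(1/X).\tag{4}$$
The first equality is Plemelj's formula. For the tooth $g$ at the integer nearest $\nu$, recentered at $0$, symmetry and integration by parts give
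$$\Big|\mathrm{p.v.}\!\int\frac{g(x)}{x-y}dx\Big|=\Big|\int_0^\infty g'(x)\log\Big|\frac{x+y}{x-y}\Big|dx\Big|\le\frac1X\int_0^\infty\log\Big|\frac{x+1}{x-1}\Big|\frac{dx}x,$$
and the last integral is finite. A tooth at any other integer $k$ contributes $O(e^{-X}/|k-\nu|)$. These contributions sum to $O(Xe^{-X})$, which proves (4).

Choose $0<\delta<\frac13$ so that $G_0$ varies by at most $1/X$ over distances $(K+4)\delta$ in the closed right half-plane. Let
$$S=\{\operatorname{Re}s\ge\delta\}\cup\{|s|\le2\}.$$
For $s\in S$, the functions $u\mapsto u/(s^2+u^2)$ are uniformly bounded and uniformly Lipschitz on $u\ge\frac52$. Riemann sums for $G_0$ therefore converge uniformly on $S$. The extra term in Lemma 4 is $O(\delta^{-1}\Lambda^{-1/2})$ on $S$. We thus obtain a network with
$$|G-G_0|\le1/X\ \text{ on }S,\qquad p/w=O(1/X).$$

We treat (a) and (b) together. Let the damping coefficient be $c=0$ or $c=4\delta$, and put $\sigma_0=\delta$ or $\sigma_0=0$, respectively. The response $\mathcal G(s)=b^T(s^2+cs+L)^{-1}b$ satisfies
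$$\mathcal G(\sigma+i\nu)=-i\varrho(\nu)+O(1/X)\qquad(\sigma_0\le\sigma\le K\delta,\ \nu\in\mathbb R).\tag{5}$$

For $c=0$ this is immediate. For $c=4\delta$, write $s_1=s+2\delta$. Then $\mathcal G(s)=G(s_2)$, where $s_2$ is the square root of $s_1^2-4\delta^2$ nearest to $s_1$. We have $|s_2-s_1|\le\min\{2\delta,4\delta^2/|s_1|\}$. Hence $\operatorname{Re}s_2\ge0$ and $|s_2-i\nu|\le(K+4)\delta$. Also, $\operatorname{Re}s_2\ge\delta$ if $|s_1|\ge4\delta$, and $|s_2|\le2$ otherwise. So $s_2\in S$, and (5) follows.

### B. A Destabilizing Signal

For $\theta\in\mathbb R^3$, let
$$u(t)=2\sin3t+\sin5t+\theta_1\cos t+\theta_2\sin t+\theta_3\sin7t=\operatorname{Re}\sum_{k=1,3,5,7}u_ke^{ikt}.$$
Put $g_k=\mathcal G(K\delta+ik)$. The equation $\ddot\phi+c\dot\phi+L\phi=-b\,e^{K\delta t}u(t)$ has a solution with
$$b^T\phi=e^{K\delta t}y(t),\qquad y(t)=-\operatorname{Re}\sum_kg_ku_ke^{ikt}.$$
We will choose $\theta$ so that $u/y$ is bounded.

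By (5), $g=(g_1,g_3,g_5,g_7)$ tends to $(0,-i,-i,0)$ as $X\to\infty$. At this limit, for every $\theta$,
$$y(t)=2\cos3t+\cos5t=\cos t\,(4\cos^22t+2\cos2t-3).$$
Its zeros modulo $\pi$ are simple. They are $\pi/2$ and $\pm t_1$, where $\cos2t_1=(\sqrt{13}-1)/4$ and $0<t_1<\pi/6$. The values of $\cos t$, $\sin t$ and $\sin7t$ at these three points form a matrix with determinant
$$\pm4\cos t_1\cos3t_1\sin4t_1\ne0.$$
So exactly one $\theta$ makes $u$ vanish at all three.

The zeros of $y$ depend smoothly on $(g,\theta)$, and at the limiting $g$ they do not depend on $\theta$. By the implicit function theorem, every nearby $g$ admits a nearby $\theta$ for which $u$ vanishes at all zeros of $y$. Then $u/y$ is real-analytic and $\pi$-periodic. The zeros stay uniformly simple, so $|u/y|\le\epsilon_0$ for an absolute constant $\epsilon_0$.

With $f=u/(\epsilon_0y)$, the solution above satisfies
$$\ddot\phi+c\dot\phi+(L+\epsilon_0f\,bb^T)\phi=0,$$
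and it grows at rate $K\delta$.

### C. Stability Under Every Sinusoid

We show that for large $X$, every sinusoid of amplitude at most $K\epsilon_0$ has growth rate less than $\sigma_0$. Suppose this fails along a sequence $X\to\infty$.

*1) A limiting recurrence.* The unforced growth rate is less than $\sigma_0$. By continuity, some sinusoid $2h\cos\omega t$ with $0<2h\le K\epsilon_0$ has a Floquet solution
$$\phi=\sum_k\phi_ke^{(\sigma_0+i\nu_k)t},\qquad\nu_k=\nu_0+k\omega.$$
Define $x_k$ by $b^T\phi_k=i^kx_k$. The matrix $s^2+cs+L$ is invertible on $\mathbb 1^\perp$ when $\operatorname{Re}s=\sigma_0$. Hence $x\ne0$, and (5) gives
$$x_k=\big(h\varrho(\nu_k)+O(1/X)\big)(x_{k-1}-x_{k+1}).$$

Shift the index and normalize so that $x_0=\max_k|x_k|=1$. Pass to a subsequence along which $h$, each $x_k$ and each $h\varrho(\nu_k)$ converge, and the sign of each $\nu_k$ stabilizes. We count zero as positive. Taking real parts gives a bounded nonzero real solution of
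$$x_k=m_k(x_{k-1}-x_{k+1}),\qquad m_k=\lim h\varrho(\nu_k),\qquad|m_k|\le M:=K\epsilon_0/2.\tag{6}$$

*2) A flux inequality.* Put $F_k=x_{k-1}x_k$. Then
$$\pm(F_k-F_{k+1})\ge x_k^2/M,$$
with the eventual sign of $\nu_k$. (If $m_k=0$, both sides vanish.) The sign changes at most once and $F$ is bounded, so $x\in\ell^2$ and $F_k\to0$ at both ends.

If the sign never changed, summing would give $x=0$. We may therefore reindex so that $\nu_{-1}<0\le\nu_0$. Then
$$MF_k\ge\sum_{j\ge k}x_j^2\quad(k\ge0),\qquad MF_k\ge\sum_{j<k}x_j^2\quad(k\le0).\tag{7}$$
In particular $F_0>0$, so $m_0$ and $m_{-1}$ are nonzero.

*3) The coefficients are almost constant.* For large $X$ it follows that $\nu_0=a+\eta$ and $\nu_{-1}=-(a'+\eta')$, where $a,a'\in A$ and $|\eta|,|\eta'|\le e^{-X}$. Thus $\nu_k=n_k+\eta_k$, with
$$n_k=(k+1)a+ka',\qquad\eta_k=(k+1)\eta+k\eta'.$$
For $k\ne0,-1$, the integer $|n_k|$ is odd and at least $9$. So $|n_k|\in A$ for every $k$. For fixed $k$ and large $X$,
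$$d(|\nu_k|)=|\eta_k|+e^{-3X}|n_k|.$$
This is a norm of an affine function of $k$. For distinct $j,k,l$ we therefore have $d(|\nu_j|)\le C_{jkl}\max\{d(|\nu_k|),d(|\nu_l|)\}$. The constant disappears after taking logarithms and dividing by $X$, so
$$|m_j|\ge\min\{|m_k|,|m_l|\}.$$
Among any three of the $|m_k|$, the minimum is thus attained at least twice. Hence $|m_k|$ equals a constant $m>0$, except possibly at one index $k_0$ where it is larger. After the reflection $k\mapsto-1-k$ if necessary, $k_0\ge0$. If there is no exception, take $k_0=0$.

*4) The recurrence has no decaying solution.* All $m_k$ are nonzero, so $x$ cannot vanish at two consecutive indices. By (7), all the ratios $t_k=x_{k-1}/x_k$ are positive. By (6), they satisfy
$$t_k=1/m_k+1/t_{k+1}.$$
Let $r=1/m$, and define $q\in(0,1)$ by $1/q-q=r$. Decay at $-\infty$ forces $t_0=q$. Decay at $+\infty$ forces $t_{k_0+1}=1/q$, so $q<t_{k_0}\le1/q$.

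The map $t\mapsto r+1/t$ preserves the interval $(q,r+1/q)$, because $r+q/(1+rq)>q$. Iterating from $k_0$ down to $0$ gives $t_0>q$, a contradiction.

Finally, $bb^T$ is $p$ times the unit-weight edge Laplacian. Set $\epsilon=p\epsilon_0$. Then $\epsilon/w=O(1/X)$, and Theorem 3 follows on taking $X$ large. ∎

## V. Conclusion and Further Questions

The three questions of Section I have the following answers.

- For generic weights and small amplitudes, tongues do not cooperate. The worst signal gains the same factor $4/\pi$ as for one oscillator.
- With resonant frequencies they can cooperate. The largest gain approaches $2$, with a deficit asymptotic to $\pi^4/(4\log^2n)$.
- At finite amplitude, the sinusoidal stability diagram gives no network-independent margin against other periodic signals.

Several constants remain unknown. We have not determined $\kappa_n$ for individual $n\ge2$. Once $3{:}1$ resonances are allowed, the supremum over networks of $\limsup_{\epsilon\downarrow0}\gamma_{\rm all}/\gamma_{\sin}$ is shown only to lie in $[2,2\sqrt3]$.

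The networks of Theorem 3 are very large and have widely varying weights. It would be useful to know how $K$ can grow with the number of nodes, and whether the separation persists for graphs with bounded degrees and comparable weights.

## Appendix

### A. Proofs of the Averaging Lemmas

Put $\Omega=L^{1/2}$ and $\zeta=\Omega^{1/2}\phi-i\Omega^{-1/2}\dot\phi$. Then (1) becomes
$$\dot\zeta=i\Omega\zeta+i\epsilon fQ\operatorname{Re}\zeta.\tag{8}$$

*Proof of Lemma 1.* Allow a separate signal $f_e$ on each edge. Direct differentiation gives
$$\frac d{dt}|\zeta|^2=\epsilon\sum_ef_e\operatorname{Im}\big[(b_e^T\Omega^{-1/2}\zeta)^2\big].$$
Suppose $\zeta(t_0)=z$ with $|z|=1$, and let $Z_e(t)=b_e^T\Omega^{-1/2}e^{i\Omega t}z$. For fixed $T$, we have $\zeta(t_0+t)=e^{i\Omega t}z+O(\epsilon)$ on $[0,T]$. Uniformly in $z$, $t_0$ and the signals,
$$|\zeta(t_0+T)|^2=1+\epsilon\int_0^T\sum_ef_e(t_0+t)\operatorname{Im}Z_e^2\,dt+O_T(\epsilon^2).\tag{9}$$
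Also,
$$\sum_e\langle|Z_e|^2\rangle=\sum_lz^*\Pi_lQ\Pi_lz\le2a_*.$$

The averages $T^{-1}\int_0^T\sum_e|\operatorname{Im}Z_e^2|\,dt$ are equicontinuous in $z$, so they converge uniformly on the unit sphere. Given $\eta>0$, (2) lets us choose $T$ so that the integral in (9) is at most $T(2\beta a_*+\eta)$. Iteration gives $\gamma_{\rm all}\le\epsilon(\beta a_*+\eta/2)+O_T(\epsilon^2)$, which proves the first claim.

For a common sinusoid, write $\sum_eZ_e^2=\sum_\nu F_\nu e^{i\nu t}$. Here $\nu$ ranges over a fixed finite set of positive numbers, and $|F_\nu|\le\sum_e\langle|Z_e|^2\rangle\le2a_*$. For all $\omega>0$ and all phases $\varphi$,
$$\Big|\frac1T\int_0^T\cos(\omega t+\varphi)e^{i\nu t}dt\Big|\le\min\Big\{\frac12,\frac1{T|\nu-\omega|}\Big\}+\frac1{T\nu}.$$
All but at most one $\nu$ lie at least a fixed distance from $\omega$. The integral in (9) is therefore at most $Ta_*+O(1)$, uniformly in $\omega$ and $\varphi$. The same iteration proves the second claim. ∎

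*Proof of Lemma 2.* In the time $(1+\epsilon\xi/\Omega_*)t$, equation (8) has period $T=\pi/\Omega_*$. Its monodromy is $e^{i\Omega T}(I+\epsilon T\widetilde{\mathcal A}+O(\epsilon^2))$, where
$$\widetilde{\mathcal A}z=-\frac{i\xi}{\Omega_*}\Omega z+\frac iT\int_0^Tf_0(t)\,e^{-i\Omega t}Q\operatorname{Re}(e^{i\Omega t}z)\,dt.$$
The real-linear map $e^{i\Omega T}$ is orthogonal. Its $(-1)$-eigenspace consists of the modes at odd multiples of $\Omega_*$, and the compression of $\widetilde{\mathcal A}$ to this space is $\mathcal A$. A semisimple eigenvalue splits to first order according to the eigenvalues of the compressed perturbation [14, Ch. II, §2.3]. So there is a Floquet multiplier $-(1+\epsilon T\lambda+o(\epsilon))$. ∎

### B. The Conjugate Function Inequality

*Proof of Lemma 3.* Normalize so that $\langle|Z|^2\rangle=1$, and put $W=Z^2$. Then $\langle|W|\rangle=1$, and $|W|\le n$ by the Cauchy–Schwarz inequality.

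The function $R(z)=|\operatorname{Re}\sqrt z|$ is subharmonic on $\mathbb C$ and satisfies $|R(z)-R(z')|\le|z-z'|^{1/2}$. For $\rho>0$, define
$$U_\rho(w)=R(w^2+\rho^2)-\rho.$$
The frequencies are positive, so $U_\rho\circ W$ is bounded and subharmonic in the upper half-plane. Its value at $iy$ is at most its Poisson integral. As $y\to\infty$, the former tends to $0$ and the latter to the time average. Hence
$$\langle U_\rho(W)\rangle\ge0.\tag{10}$$

We superpose these inequalities. Fix $\eta\in(0,1)$; implied constants below may depend on $\eta$. Set
$$\tau=\frac{\pi}{2(1+4\eta)\log n},\qquad\ell=(1+3\eta)\log n,\qquad\rho(x)=n^{-2\eta}e^x,\qquad\Phi(x)=\pi\tau\tan\tau x.$$
On $[0,\ell]$ we have $\Phi=O(\tau)$, $0<\Phi'=O(\tau^2)$ and $\Phi''=O(\tau^3)$. Moreover,
$$\tfrac\pi2\Phi'-\tfrac12\Phi^2=\tfrac12\pi^2\tau^2.\tag{11}$$
Let $U(w)=\int_0^\ell U_{\rho(x)}(w)\Phi'(x)\,dx$. We claim that, uniformly for $|w|\le n$,
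$$|\operatorname{Im}w|+U(w)\le\big(1-\tfrac12\pi^2\tau^2+o(\tau^2)\big)|w|+2n^{-\eta}.\tag{12}$$

By symmetry, take $w=re^{i\theta}$ with $0\le\theta\le\pi/2$. If $r<n^{-\eta}$, then (12) follows from $U_\rho(w)\le r$. Otherwise $r=\rho(x_0)$, where $x_0$ is at distance at least $\eta\log n$ from both ends of $[0,\ell]$. Write
$$U_{re^v}(w)=r\big(\cos\theta\,\mathbf 1_{v<0}+k_\theta(v)\big).$$
Then $|k_\theta(v)|\le2e^{-|v|}$. For $v<0$ this follows from the Hölder bound on $R$. For $v\ge0$ it follows from $|\sqrt{e^{2i\theta}+e^{2v}}-e^v|\le e^{-v}$. Thus $I(\theta)=\int_{\mathbb R}k_\theta(v)\,dv$ is continuous, and
$$I(\pi/2)=-1-\int_1^\infty\big(1-\sqrt{1-\rho^{-2}}\big)\,d\rho=-\frac\pi2.$$

Put $c=\cos\theta$. Using $\Phi(0)=0$, the bound on $\Phi''$, and $\sin\theta\le1-c^2/2$, we obtain
$$\frac{|\operatorname{Im}w|+U(w)}r\le1-\frac{c^2}2+c\,\Phi(x_0)+I(\theta)\Phi'(x_0)+O(\tau^3).$$
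If $c>\sqrt\tau$, the right side is at most $1-\tau/4$ for large $n$. If $c\le\sqrt\tau$, then $I(\theta)=-\pi/2+o(1)$. Since $c\Phi-c^2/2\le\Phi^2/2$, identity (11) then gives (12).

Now substitute $w=W(t)$ in (12), average, and use (10):
$$\langle|\operatorname{Im}W|\rangle\le1-\frac{\pi^4+o(1)}{8(1+4\eta)^2\log^2n}.$$
Since $\eta$ is arbitrary, the lemma follows. ∎

### C. Realization by a Graph Laplacian

*Proof of Lemma 4.* Regard the target response $G$ as a function of $z=s^2$. Put $\Sigma=\sum_l\alpha_l$ and $\mu=1/(\Sigma+\alpha)$. The zeros $-d_1,\dots,-d_q$ of $G$ interlace its poles, so $0<d_j<\Omega_q^2$ for $j<q$, and $\Omega_q^2<d_q<\Lambda^2$. Expanding $1/(zG)$ in partial fractions gives
$$\frac1{G(z)}=\mu z+\frac1{G(0)}+\sum_jm_jd_j-\sum_j\frac{m_jd_j^2}{z+d_j},\qquad m_j=\frac1{d_j^2\,|G'(-d_j)|}.\tag{13}$$

Let $\Lambda\to\infty$ with $\alpha\in[\sqrt\Lambda,2\sqrt\Lambda]$. The equation
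$$\sum_l\frac{\alpha_l}{d_q-\Omega_l^2}=\frac{\alpha}{\Lambda^2-d_q}$$
gives $d_q\sim\Sigma\Lambda^2/\alpha$, and hence $m_q\to1/\Sigma$, uniformly in $\alpha$. Thus $m_q/\mu\sim\alpha/\Sigma$. By continuity, for large $\Lambda$ we can choose $\alpha$ so that $m_q/\mu$ is an integer.

Set $N_j=\lceil m_j/\mu\rceil$ and $\theta_j=\sqrt{m_j/(\mu N_j)}\in(0,1]$, so that $\theta_q=1$. Build the network as follows.

1. Form a star with $N_j$ leaves of type $j$, each joined to the hub with weight $\theta_jd_j$.
2. Take two copies, and join corresponding leaves of type $j$ with weight $(1-\theta_j)d_j/2$. Omit edges of weight zero.
3. Join the two hubs by the forced edge, with weight $w$ given by
$$2w=\frac1{\mu G(0)}-\sum_{j<q}N_j\theta_j(1-\theta_j)d_j.$$

Since $N_j\theta_j(1-\theta_j)\le N_j(1-\theta_j^2)<1$, the last sum is at most $q\Omega_q^2$. Hence $2\mu w\to1/G_1(0)$, and $w>0$ for large $\Lambda$.

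The incidence vector $e$ of the forced edge is odd under exchange of the two stars. On odd vectors, eliminating the leaves from $z+L$ leaves the hub entry
$$z+2w+\sum_jN_j\theta_jd_j-\sum_j\frac{N_j\theta_j^2d_j^2}{z+d_j}.$$
By (13), this equals $1/(\mu G(z))$. So $e^T(z+L)^{-1}e=2\mu G(z)$. Taking $p=1/(2\mu)$ and $b=\sqrt p\,e$ proves the lemma. ∎

### D. The Hilbert Matrix Estimate

*Proof of Lemma 5.* Write $H_{lm}=1/(l+m+\frac12)$ for all $l,m\ge0$. Let $x_l$ be the Taylor coefficients of $(1-t)^{-1/2}$, so that $x_l\sim(\pi l)^{-1/2}$. This sequence is a classical generalized eigenvector (see [15]):
$$\sum_mH_{lm}x_m=\int_0^1t^{l-1/2}(1-t)^{-1/2}dt=\pi x_l.$$
For finitely supported real $\psi$, it follows that
$$\pi\sum_lx_l^2\psi_l^2-\sum_{l,m}H_{lm}x_lx_m\psi_l\psi_m=\sum_{l<m}H_{lm}x_lx_m(\psi_l-\psi_m)^2.\tag{14}$$

Put $u_l=\log(l+1)$ and $\tau=\pi/(2u_n)$. Take $\psi_l=\cos\tau u_l$ for $l<n$, and $\psi_l=0$ otherwise. For $l<n$ and $m>l$, Taylor's theorem gives
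$$0\le\psi_l-\psi_m\le\tau(u_m-u_l)\sin\tau u_l+\tfrac12\tau^2(u_m-u_l)^2.$$
For $j=2,3,4$, a Riemann sum comparison gives
$$\sum_{m>l}H_{lm}\frac{x_m}{x_l}(u_m-u_l)^j\longrightarrow\int_1^\infty\frac{\log^jv}{\sqrt v\,(1+v)}\,dv\qquad(l\to\infty).$$
These sums are therefore bounded in $l$. For $j=2$ the limit is $16\sum_{k\ge0}(-1)^k(2k+1)^{-3}=\pi^3/2$.

Both $\sum_{l<n}x_l^2\sin^2\tau u_l$ and $\sum_{l<n}x_l^2\cos^2\tau u_l$ are asymptotic to $(\log n)/(2\pi)$. So the right side of (14) is at most
$$\Big(\frac{\pi^3}2+o(1)\Big)\tau^2\sum_lx_l^2\psi_l^2.$$
The Rayleigh quotient of $H_n$ at the vector $(x_l\psi_l)_{l<n}$ is thus at least $\pi-(\pi^5+o(1))/(8\log^2n)$. ∎
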